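\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}

\begin{document}

\title[Kernels admitting asymptotically minimax estimation]{On kernels admitting asymptotically minimax estimation\\ of a signal in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which kernel estimators of a signal in Gaussian noise are asymptotically minimax, with the exact constant and among all estimators, on at least one set of signals. No structure of the set is assumed. Apart from parametric and slowly varying risks, the kernel $K$ determines the rate: for any data-driven bandwidth, the minimax risk must be regularly varying in $\epsilon^2$ with index $\int K^2/K(0)$. For nonrandom bandwidths we give a necessary and sufficient condition on the kernel and find the asymptotically largest set. In dimension one the Gaussian kernel is asymptotically minimax on a ball of the Besov space of smoothness $(1+\sqrt2)/2$, and at no other smoothness. The triangular kernel, iterated Tikhonov regularization and gradient flow have no such set.
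\end{abstract}

\maketitle

\section{Introduction}

Exact asymptotics of minimax risks are usually obtained by fixing a set of signals and then looking for an estimator. In two basic cases the outcome is a kernel estimator. On the Sobolev ellipsoid of smoothness $\alpha$, Pinsker \cite{pin} found the kernel with Fourier transform $(1-|u|^\alpha)_+$. On the Besov ball
$$
B(\alpha,P_0)=\Big\{x:\ \sum_{j\ge k}x_j^2\le P_0k^{-2\alpha}\ \text{ for all }k\Big\},
$$
Ermakov \cite{er,er2} found the spline, or Tikhonov, kernel with Fourier transform $(1+|u|^{2\alpha+1})^{-1}$. In both cases the set is a ball of the maxiset of the estimator, that is, of the space of all signals on which the estimator has the given rate \cite{er}.

Ermakov observes that his theorem can be read backwards, as a search for the largest set on which a given estimator is asymptotically minimax. We ask a prior question: \emph{for which kernels does such a set exist at all?} For instance, is there any a priori information under which the Gaussian kernel cannot be asymptotically improved?

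We show that a kernel $K$ can be asymptotically minimax at only one polynomial rate,
$$
n^{-r+o(1)},\qquad r=\frac{\int K^2}{K(0)},\qquad n=\epsilon^{-2}.
$$
The set of signals need not be convex, symmetric or self-similar, and the bandwidth may depend on the data in any way. For nonrandom bandwidths, one explicit inequality decides whether this possibility is realized. The inequality holds for the Gaussian and Poisson kernels and for Riesz means. It fails for several standard methods that attain optimal rates. The estimators of Pinsker and Ermakov turn out to be the two extreme cases allowed by it. All results cover linear ill-posed problems with polynomially decreasing singular values.

The closest earlier results on the choice of kernel compare linear estimators with each other. Watson and Leadbetter \cite{wl} found the best kernel for a fixed density, see also \cite{cl90}. Cline \cite{cl88} proved that the admissible kernels are those whose Fourier transform takes values in $[0,1]$. This condition reappears below, but it is far from sufficient. The loss of efficiency of splines on ellipsoids was computed in \cite{ces}. The maxiset theory of linear estimators \cite{kp,riv,br} does start from the estimator, but it deals with orders of convergence. At that level one kernel is optimal on a whole interval of smoothness. Recent extensions of Pinsker's theorem, such as \cite{al,ab}, start from the set. We know of no earlier result that treats the exact constant on all sets simultaneously.

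We work in the sequence model
$$
y_j=x_j+\epsilon\sigma_j\xi_j,\qquad 1\le j<\infty .
$$
Here $x=\{x_j\}\in\ell_2$ is unknown, the $\sigma_j>0$ are known, and the $\xi_j$ are independent standard Gaussian random variables. The coordinates have frequencies $0\le\omega_1\le\omega_2\le\dots$. A real function $\lambda$ on $[0,\infty)$, called the filter, and a bandwidth $h>0$ define the estimator
$$
\hat x_h=\{\lambda(h\omega_j)\,y_j\}_{j=1}^\infty .
$$
For a periodic signal of $d$ variables in white noise we take the trigonometric basis and $\sigma_j=1$. Then $\hat x_h$ is the estimator with the radial kernel $K$ whose Fourier transform is $\lambda(|\cdot|)$. For an ill-posed problem, the $\sigma_j^{-1}$ are the singular values of the operator.

Below $\|\cdot\|$ is the norm of $\ell_2$, and $c,C$ are positive constants that may change from line to line. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $c<a/b<C$. We put $\tau=\epsilon^2$ throughout.

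\section{Main Results}

For a set $\Theta\subset\ell_2$ that does not depend on $\epsilon$, denote
$$
R(\tau)=\inf_{\hat x}\sup_{x\in\Theta}\E_x\|\hat x-x\|^2 ,
$$
where the infimum is over all estimators. A family of estimators is \emph{asymptotically minimax} on $\Theta$ if its maximal risk on $\Theta$ equals $R(\tau)(1+o(1))$ as $\tau\to0$.

We call $\Theta$ \emph{nondegenerate} if $R(\tau)$ is finite for small $\tau$ and
$$
R(\tau)/\tau\to\infty,\qquad R(2\tau)/R(\tau)\not\to1\qquad(\tau\to0).
$$
The first condition says that the problem is nonparametric. The second holds whenever $R(\tau)=O(\tau^c)$ for some $c>0$.

We make the following assumptions.

\smallskip
\noindent{\bf A1.} $\omega_j\sim c_1j^{1/d}$ and $\sigma_j\sim c_2\omega_j^\gamma$ as $j\to\infty$, where $c_1,c_2,d>0$ and $\gamma\ge0$.

\smallskip
Put $D=d+2\gamma$. Then $\sum_{\omega_j\le u}\sigma_j^2\sim c_0u^D$ as $u\to\infty$, for some $c_0>0$.

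\smallskip
\noindent{\bf A2.} The filter $\lambda$ is continuous, $\lambda(0)=1$, and $|\lambda(u)|\le C(1+u)^{-\kappa}$ for some $\kappa>D/2$. It is monotone on some interval $[0,u_0]$, $u_0>0$, and the set $\{\lambda=1\}$ has finitely many connected components.

\smallskip
Define the measure $\nu(du)=c_0Du^{D-1}du$ on $(0,\infty)$ and put $L_2=\int\lambda^2d\nu$. The answer is given by two conditions on the filter. The first one is

\smallskip
\noindent{\bf B1.} $0\le\lambda\le1$ and $L_1=\int\lambda\,d\nu<\infty$.

\smallskip
Under B1 we have $0<L_2<L_1$, and we define $r\in(0,1)$ and $\alpha>0$ by
\begin{equation}\label{r}
r=\frac{L_2}{L_1}=\frac{2\alpha}{2\alpha+D}.
\end{equation}
For a kernel estimator in white noise, the Plancherel and inversion formulas give $r=\int K^2/K(0)$.

\begin{thm}\label{t1}
Assume A1, A2. Let $\hat h=\hat h_\epsilon(y)>0$ be arbitrary measurable functions of the observations. If $\hat x_{\hat h}$ is asymptotically minimax on a nondegenerate set, then B1 holds and
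$$
\lim_{\tau\to0}\frac{R(T\tau)}{R(\tau)}=T^{r}\qquad\text{for all }T>0 .
$$
In particular, $R(\epsilon^2)=\epsilon^{2r+o(1)}$.
\end{thm}

To state the second condition, assume B1 and put
$$
s(u)=\frac{\lambda(u)}{1-\lambda(u)}\in[0,\infty],\qquad
G(t)=\int(1-\lambda(tu))^2\,s(u)\,\nu(du),
$$
with the convention $0\cdot\infty=0$. Note that $G(1)=L_1-L_2$. The filter $\lambda$ is Bayes for the Gaussian prior with signal-to-noise ratio $s$. The value $G(t)$ is the normalized squared bias under this prior when the bandwidth is multiplied by $t$.

\smallskip
\noindent{\bf B2.} $G(t)\le G(1)\,t^{2\alpha}$ for all $t>0$.

\smallskip
Denote
$$
b(h,x)=\sum_{j}(1-\lambda(h\omega_j))^2x_j^2,\qquad
M(P)=\{x\in\ell_2:\ b(h,x)\le Ph^{2\alpha}\ \text{ for all }h>0\}.
$$

\begin{thm}\label{t2}
Assume A1, A2. There exist nonrandom bandwidths $h_\epsilon$ and a nondegenerate set on which $\hat x_{h_\epsilon}$ is asymptotically minimax if and only if B1 and B2 hold.

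In this case, for every $P>0$, the estimator with bandwidth
\begin{equation}\label{h}
h_\epsilon=\big((L_1-L_2)\,\epsilon^2/P\big)^{1/(2\alpha+D)}
\end{equation}
is asymptotically minimax on $M(P)$, and the minimax risk on $M(P)$ equals
\begin{equation}\label{risk}
L_1\Big(\frac{P}{L_1-L_2}\Big)^{1-r}\epsilon^{2r}\,(1+o(1)).
\end{equation}
Every nondegenerate set $\Theta$ on which this estimator is asymptotically minimax satisfies
\begin{equation}\label{largest}
\sup_{x\in\Theta}b(h,x)=(P+o(1))\,h^{2\alpha}\qquad(h\to0).
\end{equation}
\end{thm}

\begin{remark}
By \eqref{largest}, $M(P)$ is asymptotically the largest such set. Suppose that $1-\lambda(u)=O(u^q)$ at zero with $q>\alpha$. Then summation over dyadic blocks gives
$$
\sup_{h>0}h^{-2\alpha}b(h,x)\asymp\sup_{u>0}u^{2\alpha}\sum_{\omega_j\ge u}x_j^2 .
$$
So, in the trigonometric case, $M(P)$ is a ball for an equivalent seminorm of the Besov space $B^\alpha_{2\infty}$.
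\end{remark}

\begin{remark}
Slowly varying risks have to be excluded, because there the variance is negligible. Let $\omega_j=j$, $\sigma_j=1$, and let $\Theta$ be defined by $\sum_{j\ge k}x_j^2\le1/\log(k+1)$, $k\ge1$. Any Lipschitz filter satisfying A2 and $0\le\lambda\le1$, with $h=\epsilon^2\log^2\epsilon$, has risk at most $(1+o(1))/(2|\log\epsilon|)$ on $\Theta$. The largest cube in $\Theta$ in the first $[\epsilon^{-2}]$ coordinates gives the same lower bound for all estimators.
\end{remark}

The next theorem verifies B2 without computing $G$.

\begin{thm}\label{t3}
Assume A1, A2, B1, and let $\lambda(u)<1$ for $u>0$. If $1-\lambda(e^z)$ and $s(e^z)$ are log-concave functions of $z\in\mathbb R$, then B2 holds.
\end{thm}

\begin{ex}\label{ex1}
Let $w=u^q$, $q>0$. Theorem \ref{t3} applies to the filters
$$
e^{-w},\qquad (1-w)_+^m\quad(m\ge1),\qquad (1+w)^{-m}\quad(m\in\mathbb N,\ mq>D).
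$$
Indeed, on $\{\lambda>0\}$ the function $1/s=1/\lambda-1$ is a power series in $w$ with nonnegative coefficients, so it is log-convex in $\log w$. As a function of $\log w$, $1-\lambda$ is a distribution function with log-concave density $we^{-w}$, $mw(1-w)^{m-1}\mathbf 1_{\{w<1\}}$ or $mw(1+w)^{-m-1}$. Hence it is log-concave.

For $\lambda=(1-u^q)_+$ we get $\alpha=q$. Here $M(P)$ is the ellipsoid $\sum\omega_j^{2\alpha}x_j^2\le P$, and \eqref{risk} is Pinsker's theorem.

For $\lambda=(1+u^q)^{-1}$ we get $2\alpha+D=q$. If $\omega_j=j$, $\sigma_j=1$ and $P=2\alpha P_0G(1)$, then \eqref{h} gives Ermakov's estimator, and integration by parts shows that $B(\alpha,P_0)\subset M(P)$.
\end{ex}

\begin{ex}
For $\lambda=\exp(-u^q)$ we have $r=2^{-D/q}$. In particular, the Gaussian kernel estimator of a periodic signal $x$ in white noise is asymptotically minimax on the Besov ball defined by the heat semigroup,
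$$
\{x:\ \|x-e^{t\Delta}x\|^2\le Pt^{\alpha}\ \text{ for all }t>0\},\qquad \alpha=\frac{d}{2(2^{d/2}-1)} .
$$
For $d=1$ this gives $\alpha=(1+\sqrt2)/2$ and the rate $n^{-1/\sqrt2}$. For $d=2$ it gives $\alpha=1$. At any other smoothness, Theorem \ref{t1} shows that no choice of equivalent norm and no bandwidth selector makes this estimator asymptotically minimax.
\end{ex}

For data-driven bandwidths we do not claim that B2 is necessary for every $t$. Its consequences at zero and at infinity remain necessary.

\begin{thm}\label{t4}
Assume A1, A2, and let $\hat x_{\hat h}$ be asymptotically minimax on a nondegenerate set for some data-driven $\hat h$. Then
\begin{equation}\label{obs}
\liminf_{u\to0}\frac{1-\lambda(u)}{u^{\alpha}}<\infty,\qquad
\limsup_{u\to0}\frac{1-\lambda(u)}{u^{2\alpha+D}}>0,\qquad
\liminf_{u\to\infty}u^{2\alpha}\!\int_u^\infty\!\lambda\,d\nu<\infty .
\end{equation}
If, moreover, $\lambda(u)=\E\cos(uU)$ for some random variable $U$, as is the case for every nonnegative kernel, then $\alpha<2$.
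\end{thm}

If $1-\lambda(u)\asymp u^q$ at zero, then \eqref{obs} gives
$$
\alpha\le q\le2\alpha+D .
$$
By Example \ref{ex1}, Pinsker's filter attains the left bound and Ermakov's filter attains the right one. If $\lambda(u)\asymp u^{-p}$ at infinity, then \eqref{obs} also gives $2\alpha+D\le p$. For $D=1$, the last assertion shows that a nonnegative kernel is never asymptotically minimax at its classical rate $n^{-4/5}$.

\begin{ex}
The following estimators are asymptotically minimax on no nondegenerate set, however the bandwidth is chosen from the data. In (a) and (b) we take $D=1$, and in (d) and (e) we take $p>D/2$.

(a) The uniform and Epanechnikov kernels. They violate B1.

(b) The triangular kernel, $\lambda=u^{-2}\sin^2u$. Here $r=2/3$ and $\alpha=1$, and the third condition in \eqref{obs} fails.

(c) The de la Vall\'ee Poussin kernel, and every filter in A2 that equals $1$ near zero. The second condition in \eqref{obs} fails.

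(d) Gradient flow with early stopping (Showalter's method), $\lambda=1-\exp(-u^{-p})$. The same condition fails.

(e) Iterated Tikhonov regularization, $1-\lambda=(u^p/(1+u^p))^m$ with $m\ge2$. We would need $mp\le2\alpha+D\le p$.

The filters (b)--(e) all satisfy Cline's admissibility condition $0\le\lambda\le1$.
\end{ex}

\section{Proof of Theorems}

Put $g=1-\lambda$ and $v(h)=\sum_j\sigma_j^2\lambda^2(h\omega_j)$, so that
$$
\E_x\|\hat x_h-x\|^2=b(h,x)+\tau v(h).
$$
We have $\sum_{\omega_j\le u}\sigma_j^2\sim c_0u^D$. Since $\sigma_l^2/\sum_{j\le l}\sigma_j^2=O(1/l)$, Kolmogorov's strong law gives also $\sum_{\omega_j\le u}\sigma_j^2\xi_j^2\sim c_0u^D$ almost surely. Hence, for all piecewise continuous $f$ with $|f(u)|\le C(1+u)^{-2\kappa}$,
\begin{equation}\label{sum}
h^D\sum_j\sigma_j^2f(h\omega_j)\to\int f\,d\nu,\qquad
h^D\sum_j\sigma_j^2\xi_j^2f(h\omega_j)\to\int f\,d\nu\quad\text{a.s.}
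\end{equation}
as $h\to0$. In particular, $v(h)\sim L_2h^{-D}$ as $h\to 0$, and $1+v(h)\asymp1+h^{-D}$ on $(0,\infty)$.

\subsection{Proof of Theorem \ref{t1}}

The idea is as follows. At a least favourable signal the filter must be close to the best blockwise constant filter, since otherwise a Stein estimator would have smaller maximal risk. This determines how the risk at that signal responds to a change of the noise level. The result is a differential inequality for the scaling limits of $R$.

Denote
$$
Q(x,\tau)=\inf_{h>0}\big(b(h,x)+\tau v(h)\big),\qquad Q(\tau)=\sup_{x\in\Theta}Q(x,\tau).
$$
We start with three lemmas of known types, and prove them in the form we need. For monotone filters, results like Lemma \ref{l1} are due to Kneip \cite{kn}. Lemmas \ref{l2} and \ref{l3} follow the blockwise method of Efromovich and Pinsker \cite{ep} and of Cavalier and Tsybakov \cite{ct1,ct2}.

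\begin{lemma}\label{l1}
For every $\eta>0$ there is $C_\eta$ such that, for all $x\in\ell_2$ and $\tau>0$,
$$
\E_x\inf_{h>0}\|\hat x_h-x\|^2\ge(1-\eta)Q(x,\tau)-C_\eta\tau .
$$
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small. With $b=b(h,x)$ we have $\|\hat x_h-x\|^2=b+\tau\hat v(h)-2\epsilon Z(h)$, where
$$
\hat v(h)=\sum_j\sigma_j^2\xi_j^2\lambda^2(h\omega_j),\qquad Z(h)=\sum_j(\lambda g)(h\omega_j)\,x_j\sigma_j\xi_j .
$$
The set $\Omega=\{g\ne0\}$ is a finite union of open intervals. Choose a step function $f$ with compact support in $\Omega$ such that $\phi=(\lambda-f/g)\mathbf 1_\Omega$ satisfies $\int\phi^2d\nu<\eta^2$. Since $\lambda g=g\phi+f$,
\begin{equation}\label{Z}
|Z(h)|\le b^{1/2}\Big(\sum_j\sigma_j^2\xi_j^2\phi^2(h\omega_j)\Big)^{1/2}+\Big|\sum_jf(h\omega_j)x_j\sigma_j\xi_j\Big| .
\end{equation}
By the Gaussian tail bound and the union bound, with probability at least $1-\eta$,
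$$
\Big(\sum_{j=k}^lx_j\sigma_j\xi_j\Big)^2\le C_\eta\log(l+1)\sum_{j=k}^l\sigma_j^2x_j^2\qquad\text{for all }k\le l .
$$
The function $|g|$ is bounded away from zero on the support of $f$. So on this event the last term of \eqref{Z} is at most $C_\eta b^{1/2}h^{-\gamma}|\log h|^{1/2}$ for $h\le1/2$.

Now use $2\gamma<D$ and \eqref{sum}. There are $h_0$ and $C_\eta$, not depending on $x$ and $\tau$, such that with probability at least $1-2\eta$
\begin{align*}
&|Z(h)|\le2\eta\,(b\,v(h)/L_2)^{1/2},\quad \hat v(h)\ge(1-\eta)v(h)&&\text{for all }h\le h_0,\\
&\hat v(h)+v(h)\le C_\eta&&\text{for all }h>h_0 .
\end{align*}
In the first range $2\epsilon|Z|\le 2\eta L_2^{-1/2}(b+\tau v)$. In the second range the Cauchy--Schwarz inequality gives $2\epsilon|Z|\le\eta b+\tau\hat v/\eta$. Thus, with probability at least $1-2\eta$, the infimum in the lemma is at least $(1-C\eta)Q(x,\tau)-C_\eta\tau$, where $C$ does not depend on $\eta$. The infimum is always nonnegative, and the lemma follows.
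\end{proof}

For $0<\delta<1/2$ define the blocks
$$
J_0=\{j:\omega_j\le1\},\qquad J_k=\{j:(1+\delta)^{k-1}<\omega_j\le(1+\delta)^k\},\quad k\ge1,
$$
omitting the empty ones. Put $X_k=\sum_{j\in J_k}x_j^2$ and $W_k=\sum_{j\in J_k}\sigma_j^2$. The best blockwise constant filter for $x$ and its risk are
$$
\mu_j=\frac{X_k}{X_k+\tau W_k}\quad(j\in J_k),\qquad
I_\delta(x,\tau)=\sum_k\frac{\tau W_kX_k}{X_k+\tau W_k}=\tau\sum_j\sigma_j^2\mu_j .
$$

\begin{lemma}\label{l2}
$R(\tau)\le(1+C\delta)\sup_{x\in\Theta}I_\delta(x,\tau)+C_\delta\tau$, where $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Let $Y$ be a Gaussian vector in $\mathbb R^N$ with mean $\theta$ and unit covariance matrix. Put $S=\|Y\|^2$, $z=\|\theta\|^2$ and $a=(1+\delta)N$. By Stein's formula \cite{st}, the risk of $(1-a/S)_+Y$ equals $\E\varphi(S)+4\Pb(S>a)$, where
$$
\varphi(S)=S-N\quad(S\le a),\qquad \varphi(S)=N-4-\frac{a(2N-4-a)}{S}\quad(S>a).
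$$
For large $N$ the function $\varphi$ is concave, so $\E\varphi(S)\le\varphi(N+z)$. The latter equals $z$ if $z\le\delta N$, and is at most $(Nz+\delta^2N^2)/(N+z)$ if $z>\delta N$. In both cases it is at most $(1+\delta)Nz/(N+z)$.

Let $N\ge N_0(\delta)$. If $z\ge\delta N/2$, then $4\le\delta Nz/(N+z)$. If $z<\delta N/2$, then $\Pb(S>a)\le e^{-c_\delta N}$. So the risk is at most
$$
(1+2\delta)\frac{Nz}{N+z}+4e^{-c_\delta N}.
$$

By A1, the sizes $|J_k|$ grow geometrically, and $\max_{J_k}\sigma_j^2\le(1+C\delta)\min_{J_k}\sigma_j^2$ for large $k$. On each such block we add independent noise to make all variances equal to $\tau\max_{J_k}\sigma_j^2$, and apply the rescaled estimator above. On the finitely many remaining blocks we estimate $x_j$ by $y_j$. Summation over the blocks gives the bound. The randomization is removed by Jensen's inequality.
\end{proof}

\begin{lemma}\label{l3}
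There are $\eta_\delta$, tending to $0$ as $\delta\to0$, such that for all $x$, $\tau$ and $h$
$$
I_\delta(x,\tau)+\frac\tau2\sum_j\sigma_j^2\big(\mu_j-\lambda(h\omega_j)\big)^2\le(1+\eta_\delta)\big(b(h,x)+\tau v(h)\big)+C_\delta\tau .
$$
\end{lemma}

\begin{proof}
On each block $J_k$ let $\ell_j$ be constant and equal to a value $\lambda(h\omega_i)$, $i\in J_k$, nearest to $1$. Put $H=\sum_j\sigma_j^2(\ell_j-\lambda(h\omega_j))^2$. For $h\le\delta$ we have $|\ell_j-\lambda(h\omega_j)|\le f_\delta(h\omega_j)$, where
$$
f_\delta(u)=\max\{|\lambda(u')-\lambda(u)|:\ u'\ge0,\ |u'-u|\le\delta(1+u)\}.
$$
The functions $f_\delta$ are continuous, are bounded by $C(1+u)^{-\kappa}$, and tend to zero pointwise as $\delta\to0$. For $h$ bounded away from zero, $H$ is bounded by A2. Hence \eqref{sum} gives $H\le\theta_\delta^2v(h)+C_\delta$ for all $h$, with $0<\theta_\delta\to0$.

Completing the square in each block, we get
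\begin{align*}
I_\delta(x,\tau)+\tau\sum_j\sigma_j^2(\mu_j-\ell_j)^2
&\le\sum_j(1-\ell_j)^2x_j^2+\tau\sum_j\sigma_j^2\ell_j^2\\
&\le b(h,x)+\tau(1+\theta_\delta)v(h)+\tau(1+\theta_\delta^{-1})H .
\end{align*}
It remains to use $\frac12\sum_j\sigma_j^2(\mu_j-\lambda(h\omega_j))^2\le\sum_j\sigma_j^2(\mu_j-\ell_j)^2+H$.
\end{proof}

\emph{Step 1. Least favourable signals.}
Recall that $R(\tau)/\tau\to\infty$. Asymptotic minimaxity and Lemma \ref{l1} give $Q(\tau)\le(1+o(1))R(\tau)$. Lemmas \ref{l2} and \ref{l3} give the reverse inequality. Thus $Q(\tau)\sim R(\tau)$, and it suffices to study $Q$.

Take any sequence $\tau_n\to0$ and put $Q_n=Q(\tau_n)$. Let $\delta_n\to0$ so slowly that $C_{\delta_n}\tau_n=o(Q_n)$ for the constants of Lemmas \ref{l2} and \ref{l3}. By Lemma \ref{l2}, there are $x^n\in\Theta$ with $I_{\delta_n}(x^n,\tau_n)\ge(1-o(1))Q_n$. Let $h_n$ be any bandwidths such that
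\begin{equation}\label{hn}
b(h_n,x^n)+\tau_nv(h_n)\le(1+o(1))Q_n .
\end{equation}
They exist by the definition of $Q$. Put $I_n(T)=I_{\delta_n}(x^n,T\tau_n)$, and write $\mu_{nj}$ for the weights $\mu_j$ corresponding to $x^n,\tau_n,\delta_n$. Lemma \ref{l3} gives
\begin{equation}\label{In}
I_n(1)\sim Q_n,\qquad I_n(T)\le(1+o(1))Q(T\tau_n)+o(Q_n)\quad\text{for each }T>0,
\end{equation}
and
\begin{equation}\label{close}
\tau_n\sum_j\sigma_j^2\big(\mu_{nj}-\lambda(h_n\omega_j)\big)^2=o(Q_n).
\end{equation}

\emph{Step 2. The differential inequality.}
The function $Q(\tau)$ is nondecreasing, and $Q(\tau)/\tau$ is nonincreasing. So $\log Q(e^z)$ is Lipschitz in $z$. By the Arzel\`a--Ascoli theorem and \eqref{hn}, along a subsequence
$$
\frac{Q(T\tau_n)}{Q_n}\to\rho(T)\ \text{ locally uniformly on }(0,\infty),\qquad
\frac{\tau_nh_n^{-D}}{Q_n}\to\beta\in[0,\infty).
$$
We call any such $\rho$ a limit function. It is nondecreasing and locally Lipschitz, and $\rho(1)=1$. A direct calculation gives
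\begin{equation}\label{diff}
I_n(T)-I_n(1)=(T-1)\,\tau_n\sum_j\sigma_j^2\psi_T(\mu_{nj}),\qquad\psi_T(\mu)=\frac{\mu^2}{\mu+T(1-\mu)} .
\end{equation}
For $\mu,\mu'\in[0,1]$ we have $|\psi_T(\mu)-\psi_T(\mu')|\le C_T(\mu+\mu')|\mu-\mu'|$.

Suppose that $\beta=0$. Then $\tau_nv(h_n)=o(Q_n)$, and by \eqref{close} the right-hand side of \eqref{diff} is $o(Q_n)$. By \eqref{In}, $\rho\ge1$. Hence $\rho=1$ on $(0,1]$.

Suppose that $\beta>0$. Then $h_n\to0$. Since $\mu_{nj}\in[0,1]$, relations \eqref{close} and \eqref{sum} give $\int\operatorname{dist}^2(\lambda,[0,1])\,d\nu=0$, so that $0\le\lambda\le1$. For each $u>0$, the same relations and the Cauchy--Schwarz inequality give
$$
1=\lim\frac{I_n(1)}{Q_n}\ge\lim\frac{\tau_n}{Q_n}\sum_{h_n\omega_j\le u}\sigma_j^2\mu_{nj}=\beta\int_0^u\lambda\,d\nu .
$$
Thus B1 holds and $\beta L_1\le1$. Passing to the limit in \eqref{diff} in the same way and using \eqref{In}, we obtain
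\begin{equation}\label{touch}
\rho(T)\ge1+\beta\,(T-1)\int\psi_T(\lambda)\,d\nu,\qquad T>0 .
\end{equation}
As $T\downarrow0$ we have $\psi_T(\lambda)\uparrow\lambda$, so $\rho(0+)\ge1-\beta L_1$. At $T=1$ there is equality in \eqref{touch}. Therefore, if $\rho'(1)$ exists,
\begin{equation}\label{der}
\rho'(1)=\beta L_2=r\beta L_1 .
\end{equation}

If B1 failed, only the case $\beta=0$ could occur. Then $Q(\tau/2)/Q(\tau)\to1$, contrary to nondegeneracy. So B1 holds. In both cases we have shown that
$$
r(1-\rho(0+))\le\rho'(1)\le r
$$
whenever $\rho'(1)$ exists. For each $T>0$, the function $\rho(T\,\cdot)/\rho(T)$ is again a limit function. Hence, for almost all $T$,
$$
r\big(\rho(T)-\rho(0+)\big)\le T\rho'(T)\le r\rho(T).
$$
It follows that, for every limit function,
\begin{equation}\label{mono}
T^{-r}\big(\rho(T)-\rho(0+)\big)\ \text{ is nondecreasing},\qquad T^{-r}\rho(T)\ \text{ is nonincreasing}.
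\end{equation}

\emph{Step 3. The risk cannot alternate between slow and polynomial decay.}
Put $F(\tau)=Q(2\tau)/Q(\tau)\ge1$. By nondegeneracy, $\limsup_{\tau\to0}F(\tau)>1$. Take any $\eta>0$ such that $1+\eta<\min(\limsup F,\,2^r-\eta)$.

Let $\rho$ be a limit function with $\rho(2)\ge1+\eta$. Since $0\le\rho(0+)\le1$, the first part of \eqref{mono} gives
$$
\rho(T)\ge\eta\,(T/2)^r,\qquad \rho(2T)\ge2^r(\rho(T)-1)\qquad(T\ge2).
$$
So there is $T_0\ge2$, depending only on $\eta$ and $r$, such that $\rho(2T)/\rho(T)\ge2^r-\eta/2$ for $T\ge T_0$. Consequently there is $\tau_0>0$ such that
\begin{equation}\label{prop}
\tau\le\tau_0,\ \ F(\tau)\ge1+\eta\quad\Longrightarrow\quad F\ge2^r-\eta\ \text{ on }[T_0\tau,T_0^2\tau].
\end{equation}
Indeed, a sequence of counterexamples $\tau_n\to0$ would produce a limit function contradicting the choice of $T_0$.

Take $\tau\le\tau_0$ with $F(\tau)\ge1+\eta$, and apply \eqref{prop} successively to $\tau,T_0\tau,T_0^2\tau,\dots$. We get $F\ge2^r-\eta$ on $[T_0\tau,\tau_0]$. Both $\tau$ and $\eta$ can be taken arbitrarily small, so $\liminf F\ge2^r$. Thus every limit function satisfies $\rho(2T)\ge2^r\rho(T)$ for all $T$. By the second part of \eqref{mono}, $\rho(T)=T^r$. This proves Theorem \ref{t1}. \qed

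\subsection{Proof of Theorem \ref{t2}}

We first record two more consequences of the hypotheses of Theorem \ref{t1}, keeping the notation of its proof. Since $\rho(T)=T^r$, the case $\beta=0$ is impossible, and \eqref{der} gives $\beta=1/L_1$ along every subsequence. Therefore
\begin{equation}\label{beta}
Q_n\sim L_1\tau_nh_n^{-D}.
\end{equation}
Put $g(\infty)=1$ and $G(\infty)=\int s\,d\nu$.

\begin{lemma}\label{l4}
Under the hypotheses of Theorem \ref{t1}, if $t_n\to t\in(0,\infty]$, then
$$
\liminf_{n\to\infty}\frac{b(t_nh_n,x^n)}{\tau_nh_n^{-D}}\ge G(t).
$$
\end{lemma}

\begin{proof}
Let $f\ge0$ be continuous with compact support in $(0,\infty)$, and let $f(u)<g^2(tu)$ on this support. For large $n$ we have $g^2(t_nh_n\omega_i)\ge f(h_n\omega_j)$ whenever $i$ and $j$ lie in the same block. Also $X_k=\tau_n\sum_{j\in J_k}\sigma_j^2\mu_{nj}/(1-\mu_{nj})$ for the signal $x^n$. Hence, for any $A>0$,
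$$
b(t_nh_n,x^n)\ge\tau_n\sum_j\sigma_j^2f(h_n\omega_j)\min\Big(\frac{\mu_{nj}}{1-\mu_{nj}},A\Big).
$$
The minimum is a Lipschitz function of $\mu_{nj}\in[0,1]$. By \eqref{close}, \eqref{beta} and \eqref{sum}, the right-hand side divided by $\tau_nh_n^{-D}$ tends to $\int f\min(s,A)\,d\nu$. Now let $A\uparrow\infty$ and $f\uparrow g^2(t\,\cdot)$.
\end{proof}

\emph{Necessity.} Let the nonrandom bandwidth $h(\tau)$ give an asymptotically minimax estimator on a nondegenerate set $\Theta$. Condition B1 holds by Theorem \ref{t1}. For any $\tau_n\to0$, the choice $h_n=h(\tau_n)$ satisfies \eqref{hn}. So \eqref{beta} gives $R(\tau)\sim L_1\tau h(\tau)^{-D}$. Subtracting the variance, we get
\begin{equation}\label{bias}
\sup_{x\in\Theta}b(h(\tau),x)\sim G(1)\,\tau h(\tau)^{-D}.
\end{equation}
For the bandwidth \eqref{h}, this is \eqref{largest}.

Fix $t>0$ and put $T=t^{2\alpha+D}$. By Theorem \ref{t1},
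$$
t_n=h(T\tau_n)/h(\tau_n)\to T^{(1-r)/D}=t .
$$
Lemma \ref{l4} and \eqref{bias} at the noise level $T\tau_n$ give $G(t)\le G(1)Tt^{-D}=G(1)t^{2\alpha}$. This is B2.

\smallskip
\emph{Sufficiency.} Assume B1 and B2. If $\nu\{\lambda=1\}>0$, then $G(t)=\infty$ for all large $t$. So $\nu\{\lambda=1\}=0$.

Let $h=h_\epsilon$ be given by \eqref{h} and put $V=\tau h^{-D}$. Then $Ph^{2\alpha}=G(1)V$. The risk of $\hat x_h$ on $M(P)$ is at most
$$
Ph^{2\alpha}+\tau v(h)=(L_1+o(1))V,
$$
which is \eqref{risk}.

For the lower bound we use a Gaussian prior, as in \cite{pin,er}. Fix $0<\theta<1$ and a nonzero continuous function $f$, with compact support in the open set $\{0<\lambda<1\}$, such that $0\le f\le\theta s$. Let
$$
x_j=\epsilon\sigma_jf^{1/2}(h\omega_j)\,\zeta_j ,
$$
where the $\zeta_j$ are independent standard Gaussian variables, independent of the noise. Let $m_h$ be the measure with masses $x_j^2/V$ at the points $h\omega_j$. By \eqref{sum}, almost surely $m_h$ converges weakly to $f\,d\nu$. The inclusion $x\in M(P)$ means that
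\begin{equation}\label{incl}
\int g^2(tu)\,m_h(du)\le G(1)\,t^{2\alpha}\qquad\text{for all }t>0 .
\end{equation}
We show that almost surely \eqref{incl} holds for all small $h$.

Let $u_1$ be the largest point of the support of $f$, and put $u_2=u_1+1$. Then $\int_{u_1}^{u_2}s\,d\nu>0$. The tails $m_h((u,\infty))$ vanish for $u\ge u_1$ and converge uniformly to $\int_u^\infty f\,d\nu$. Therefore, for small $h$,
$$
m_h((u,\infty))\le\int_u^{u_2}s\,d\nu\qquad\text{for all }0\le u\le u_2 .
$$
If $t\le u_0/u_2$, the function $g^2(tu)$ is nondecreasing on $[0,u_2]$ and vanishes at $0$. Integrating the last inequality with respect to $d_u\,g^2(tu)$, we bound the left-hand side of \eqref{incl} by $G(t)$. So for these $t$, \eqref{incl} follows from B2.

The functions $g^2(t\,\cdot)$ with $u_0/u_2\le t\le\infty$ form a compact family in the uniform norm on the support of $f$. So, uniformly in these $t$, the left-hand side of \eqref{incl} is at most $\theta G(t)+o(1)$. By B2 and $\theta<1$, we again obtain \eqref{incl}.

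Put $C_f=1+\int f\,d\nu$. We have shown that the event $\mathcal A=\{x\in M(P),\ \|x\|^2\le C_fV\}$ has probability tending to $1$. Let $\hat x$ be any estimator, and let $\bar x$ be its projection on the ball $\{\|x\|^2\le C_fV\}$. On $\mathcal A$ the projection does not increase the loss. Moreover, $\E\|\bar x-x\|^4\le CV^2$, where $\E$ includes the average over the prior. Hence
$$
\sup_{x\in M(P)}\E_x\|\hat x-x\|^2\ge\E\|\bar x-x\|^2-CV\,\Pb^{1/2}(\mathcal A^c).
$$
The first term on the right is at least the Bayes risk
$$
\tau\sum_j\sigma_j^2\frac{f(h\omega_j)}{1+f(h\omega_j)}\sim V\int\frac{f}{1+f}\,d\nu .
$$
As $\theta\uparrow1$ and $f\uparrow s$ on $\{0<\lambda<1\}$, the last integral tends to $L_1$. So the minimax risk on $M(P)$ is $(L_1+o(1))V$. Since $0<r<1$, the set $M(P)$ is nondegenerate. \qed

\subsection{Proof of Theorem \ref{t3}}

The concave function $\log s(e^z)$ lies below an affine function. So, for some $m>0$ and all small $u$, we have $s(u)\le Cu^{-m}$ and $g(u)=1/(1+s(u))\ge cu^m$. The function $\log g(e^z)$ is concave and tends to $0$ as $z\to\infty$. Therefore all its slopes lie in $[0,m]$. It follows that $G$ is finite and that
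$$
|g^2(tu)-g^2(u)|\le C|t-1|\,g^2(u)\qquad(1/2\le t\le2).
$$
Thus we may differentiate under the integral sign. Using $gs=\lambda$, integrating by parts and applying \eqref{r}, we get
$$
G'(1)=-2\int u\lambda'(u)\lambda(u)\,\nu(du)=DL_2=2\alpha G(1).
$$

By Pr\'ekopa's theorem \cite{pr}, the integral of a log-concave function of two variables over one of them is log-concave in the other. Hence
$$
G(e^w)=c_0D\int_{-\infty}^\infty g^2(e^{w+z})\,s(e^z)\,e^{Dz}\,dz
$$
is log-concave in $w$. Its logarithm lies below the tangent at $w=0$, which is $\log G(1)+2\alpha w$. This is B2. \qed

\subsection{Proof of Theorem \ref{t4}}

Condition B1 holds by Theorem \ref{t1}. We first show that
\begin{equation}\label{weak}
G(t)\le G(1)t^{2\alpha}\quad\text{for some arbitrarily large and some arbitrarily small }t .
\end{equation}
Fix $\tau_n,x^n,h_n$ as in the proof of Theorem \ref{t1}, and let $T>0$. By the definition of $Q$, Theorem \ref{t1} and \eqref{beta}, there are $t_n$ such that
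$$
b(t_nh_n,x^n)+T\tau_nv(t_nh_n)\le(L_1T^r+o(1))\,\tau_nh_n^{-D}.
$$
The variance term keeps $t_n$ away from zero. Let $t_T\in(0,\infty]$ be a limit point of $t_n$. By Lemma \ref{l4},
\begin{equation}\label{tT}
G(t_T)+TL_2t_T^{-D}\le L_1T^r=\min_{t>0}\big(G(1)t^{2\alpha}+TL_2t^{-D}\big),
\end{equation}
where the equality follows from $2\alpha G(1)=DL_2$. So the inequality in \eqref{weak} holds at $t_T$ whenever $t_T$ is finite.

Since $r<1$, \eqref{tT} implies that $t_T\to\infty$ as $T\to\infty$. If $t_T=\infty$ for some $T$, then $G\le G(\infty)<\infty$. In either case \eqref{weak} holds for some arbitrarily large $t$. In particular, $\nu\{\lambda=1\}=0$. Therefore $G$ is positive on $(0,\infty]$, and it is lower semicontinuous there by Fatou's lemma. As $T\to0$, \eqref{tT} gives $G(t_T)\to0$, and so $t_T\to0$. This proves \eqref{weak}.

Choose $0<a<a'$ with $\int_a^{a'}s\,d\nu>0$. Since $g$ is nondecreasing near zero, $G(t)\ge c\,g^2(ta)$ for small $t$. Together with \eqref{weak}, this gives the first condition in \eqref{obs}.

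Choose $A$ such that $\lambda\le1/2$ on $[A,\infty)$. Then
$$
G(t)\ge\frac14\int_{A/t}^\infty s\,d\nu .
$$
For large $t$, the integral over $[A/t,2A/t]$ is at least $c\,t^{-D}/g(2A/t)$. With \eqref{weak}, this gives the second condition. The third follows from $s\ge\lambda$ and \eqref{weak} for small $t$.

Finally, let $\lambda(u)=\E\cos(uU)$ and put $m=\frac12\E U^2\in(0,\infty]$. Then $g(u)/u^2\to m$ as $u\to0$, and $g(u)<mu^2$ for all $u>0$. If $\alpha\ge2$, then \eqref{weak} and Fatou's lemma give
$$
G(1)\ge\liminf_{t\to0}t^{-4}G(t)\ge\int m^2u^4s(u)\,\nu(du)>\int g^2s\,d\nu=G(1).
$$
This contradiction shows that $\alpha<2$. \qed

\end{document}
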